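# The Minimax Regret of Bandit Learning with Delayed Impact of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Tang, Ho and Liu, a learner splits one unit of probability among $K$ arms in each of $T$ rounds. The mean reward of an arm is an unknown Lipschitz function of the $\gamma$-discounted average of its past shares. For fixed $\gamma$, they bound the regret against the best fixed action by $\tilde O(KT^{2/3})$ and state that this is optimal. We show that the optimal rate is $\Theta(K^{1/3}T^{2/3})$, with no logarithmic factor, even against the optimal dynamic policy. We then determine the minimax regret for all $K$, $T$ and $\gamma\in[0,1]$, up to factors polylogarithmic in $T$. With $\tau=1/(1-\gamma)$, it equals, for both benchmarks,
$$K^{1/3}T^{2/3}+\min\Big\{K\tau+K\tau^{\theta}(T/K)^{3(1-\theta)/4},\ T^{\frac{K+2}{K+3}}\Big\},$$
where $\theta=1$ for $K=2$ and $\theta=\frac{K-1}{5K-13}$ for $K\ge3$.

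## 1 Introduction

An institution that repeatedly allocates a resource also changes the population it is learning about. The change can be fast or slow. For example:

- A platform divides exposure among categories of content, and the audience's appetite for a category responds within days.
- A lender divides credit among communities, and their ability to repay responds over many years.

Tang, Ho and Liu [1] modelled such effects by letting each arm's reward depend on a discounted average of its past allocations. Their main theorem gives regret $\tilde O(KT^{2/3})$ against the best fixed allocation, with a lower bound stated as $\Omega(KT^{2/3})$. It treats the discount factor as a constant, so it does not distinguish the two examples. It also leaves aside the optimal dynamic policy, which can beat every fixed allocation by an amount linear in $T$.

We characterize the regret in their model as a function of all three parameters. For a constant discount factor, we improve their upper bound by a factor $K^{2/3}(\ln T)^{1/3}$ while competing with the optimal dynamic policy, and we prove that the new bound is tight. In particular, the dependence on $K$ in their lower bound is incorrect (Remark 6.2).

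As the memory $\tau$ grows, the minimax regret passes through up to three more regimes. One exists only for $K\ge4$; for four arms its rate is $(\tau T)^{3/7}$. In the last regime, which includes undiscounted averages, the rate is $T^{(K+2)/(K+3)}$.

**Related work.** We know of no later improvement of the bounds of [1]. Discretization, refinement of well-sampled cells, and lower bounds from hidden bumps come from Lipschitz bandits [2, 3]. Weighting estimation errors by activation probabilities comes from bandits with triggered arms [4, 5], and this idea accounts for the improvement in $K$. Our shrinking bonuses are modelled on MOSS [6].

Optimism with rare replanning is standard in reinforcement learning [7, 8]. Closest to our Section 4 is the work of Liu and Jia [9], who improve on [10, 11] for linear bandits with finite memory. They show that memory costs an additive term of order dimension times memory length. The analogous accounting here gives a term $\sqrt{K\tau T}$, which our results show is suboptimal for $(T/K)^{1/3}\ll\tau\ll T/K$. Tallying bandits [12] and bandits with evolving states [13] also use dynamic benchmarks, but with different states and rewards.

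In bandits with movement costs [14, 15] the price of a move is given, whereas ours depends on the unknown rewards along the way. We borrow from [15] the idea of touring each batch of an elimination algorithm, and we order the tour as in the spacefilling-curve heuristic [16].

## 2 Problem Setting

We use the model of [1] and also allow $\gamma=1$. Throughout, $T\ge K\ge2$.

**Action space.** In round $t$ the learner chooses $\mathbf p(t)$ in the probability simplex $\mathcal P\subset\mathbb R^K$. Arm $k$ is activated with probability $p_k(t)$. Our results hold both when activations are independent and when exactly one arm is drawn from $\mathbf p(t)$. For the second variant, [1] obtains $\tilde O(K^{4/3}T^{2/3})$.

**Delayed impacts of actions.** The impact vector, which we call the *state*, is
$$\mathbf f(t)=\frac1{W_t}\sum_{s=1}^t\gamma^{t-s}\mathbf p(s),\qquad W_t=\sum_{s=1}^t\gamma^{t-s}.$$
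The *memory* is $\tau=1/(1-\gamma)\in[1,\infty]$. The learner knows $K$, $T$ and $\gamma$. Section 5.3 weakens the last assumption.

**Rewards and regret.** An activated arm $k$ reveals a reward in $[0,1]$ with conditional mean $r_k(f_k(t))$. The functions $r_k:[0,1]\to[0,1]$ are unknown and 1-Lipschitz. Let $Z_k(t)$ be this reward if arm $k$ is activated, and $0$ otherwise. Define
$$U_t=\sum_kp_k(t)\,r_k(f_k(t)),\qquad U(\mathbf p)=\sum_kp_k\,r_k(p_k),\qquad U^*=\max_{\mathbf p\in\mathcal P}U(\mathbf p).$$
The best fixed action earns $TU^*$. Let $V^*$ be the maximum of $\sum_tU_t$ over all action sequences. Since the actions determine the state, $V^*$ is the value of the optimal dynamic policy. The two regrets are
$$\mathrm{Reg}(T)=TU^*-\mathbb E\sum_tU_t\quad\le\quad\mathrm{DReg}(T)=V^*-\mathbb E\sum_tU_t .$$
We write $\mathrm{Reg}^*$ and $\mathrm{DReg}^*$ for their minimax values given $(K,T,\gamma)$.

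We set $H=T/K$ and $L=\lceil10\ln T\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.1 An Illustrative Example

Suppose two groups each respond best to a recent share of two thirds, so that $r_1(x)=r_2(x)=1-|x-2/3|$. Let $\gamma=1/2$. A direct calculation gives $U^*=8/9$. If the institution instead gives the whole resource to the two groups in turn, the state of the group being served converges geometrically to $2/3$. Hence $V^*=T-O(1)$, and a learner with $\mathrm{Reg}(T)=0$ forgoes a ninth of the attainable reward.

## 3 Overview of Main Results

Define
$$\beta=\max\Big\{0,\frac{K-3}{K-1}\Big\},\qquad\theta=\frac1{1+4\beta},\qquad G=K\tau^\theta H^{3(1-\theta)/4},$$
$$\mathcal R=K^{1/3}T^{2/3}+\min\Big\{K\tau+G,\ T^{\frac{K+2}{K+3}}\Big\}.$$

**Theorem 3.1.** *For all $T\ge K\ge2$ and $\gamma\in[0,1]$,*
$$L^{-10}\,\mathcal R\ \lesssim\ \mathrm{Reg}^*\ \le\ \mathrm{DReg}^*\ \lesssim\ L^4\,\mathcal R.$$
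*If $\tau\le H^{1/3}$, both minimax regrets are $\Theta(K^{1/3}T^{2/3})$, with absolute constants. For every $\gamma$, the bound $\mathrm{Reg}(T)\lesssim L^4\mathcal R$ is attained with $\mathrm{poly}(K,T)$ real-arithmetic operations.*

The regimes are as follows.

| Memory | Minimax regret, up to logarithms |
|---|---|
| $\tau\le H^{(2-\beta)/3}$ | $K^{1/3}T^{2/3}$ |
| $H^{(2-\beta)/3}\le\tau\le H^{3/4}$ | $G$ |
| $H^{3/4}\le\tau\le H^{(K+2)/(K+3)}$ | $K\tau$ |
| $\tau\ge H^{(K+2)/(K+3)}$ | $T^{(K+2)/(K+3)}$ |

For $K\le3$ we have $G=K\tau$, so the middle rows merge. The second row has order $(\tau T)^{3/7}$ for $K=4$, order $\tau^{1/3}T^{1/2}$ for $K=5$, and order $K^{2/5}\tau^{1/5}T^{3/5}$ for $K\ge\ln T$.

The next lemma links the two benchmarks. Its proof (Appendix A) uses the potential function of congestion games [17].

**Lemma 3.2.** *For any action sequence whose state changes in at most $n$ rounds,*
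$$\Big|\sum_tU_t-\sum_tU(\mathbf f(t))\Big|\le\tau+\frac{2n}\tau+L.$$
*In particular, $V^*\le TU^*+\tau+2T/\tau+L$.*

When $\tau\le H^{1/3}$, replanning is cheap, and we compete with $V^*$ directly (Section 4). When $\tau>H^{1/3}$, the term $T/\tau$ is at most $K^{1/3}T^{2/3}$. The task is then to find a good fixed action while moving the state economically (Section 5.1). When $\tau$ is very large, the learner should finish exploring early, while the state still responds to its actions (Section 5.2).

## 4 Action-Dependent and Short-Memory Bandits

This section covers the action-dependent case $\gamma=0$ and, more generally, all $\tau\le H^{1/3}$.

A *cell* of level $j\ge0$ is a pair $c=(k,I)$, where $k$ is an arm and $I$ belongs to the dyadic partition of $[0,1]$ into intervals of length $2^{-j}$. Its weight is
$$N_t(c)=\sum_{s\le t}p_k(s)\,\mathbb 1\{f_k(s)\in I\}.$$
The cell *matures* in the first round $t$ with $N_t(c)\ge4^j$. We then record, once and for all,
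$$\mu_c=\frac1{N_t(c)}\sum_{s\le t}Z_k(s)\,\mathbb 1\{f_k(s)\in I\}.$$
Let $J=\lfloor\frac13\log_2H\rfloor$ and $b_j=(1+(J-j)_+)2^{-j}$. The optimistic reward function of arm $k$ is
$$g_k(x)=\min\Big\{1,\ \min_{c=(k,I)\text{ mature}}\big(\mu_c+b_{\mathrm{level}(c)}+2\operatorname{dist}(x,I)\big)\Big\}.$$
It is 2-Lipschitz with values in $[0,1]$.

> **Algorithm 1: Optimistic Planning.** Repeat until round $T$:
> 1. From the current state, compute an action sequence for all remaining rounds that is optimal for the reward functions $g_1,\dots,g_K$.
> 2. Follow it through the first round in which some cell matures. Then update $g$.

**Theorem 4.1.** *Algorithm 1 satisfies $\mathrm{DReg}(T)\lesssim K^{1/3}T^{2/3}+\tau K^{2/3}T^{1/3}$.*

The proof, in Appendix B, has three main steps.

- There are $O(KH^{1/3})$ plans, and each change of plan costs $O(\tau)$.
- The optimal trajectory is deterministic, so $g$ only needs to be nearly optimistic in expectation at each fixed point. This avoids a union bound.
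- The excess of $g$ over $r$ along the learner's trajectory sums geometrically over the levels.

## 5 History-Dependent Bandits with Long Memory

The algorithm of [1] approaches a target state by playing it repeatedly. We overshoot instead, so that short moves take little time.

**Lemma 5.1 (Steering).** *Let $\mathbf q\in\mathcal P$ and $\rho=\max_kf_k(t)/q_k<\infty$, with $0/0=0$. The learner can reach $\mathbf f(t')=\mathbf q$ at a round*
$$t'\le\min\{t+\tau\ln\rho,\ \rho t\}+1,$$
*keeping the state on the segment from $\mathbf f(t)$ to $\mathbf q$.*

Once the state is $\mathbf q$, playing $\mathbf q$ keeps it there. To *measure arm $k$ at accuracy $\epsilon$* at such a state, with $q_k=x$, we play $\mathbf q$ for $n=\lceil16L/(x\epsilon^2)\rceil$ rounds. We then record $\hat r=\sum Z_k(t)/(xn)$, the sum being over these rounds.

### 5.1 Touring Elimination

Let $Q=KT$, and let $\mathcal P'$ be the set of points of $\mathcal P$ whose coordinates are positive multiples of $1/Q$. From the past measurements of arm $k$, each with a location $x$, value $\hat r$ and accuracy $\epsilon'$, form
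$$r_k^+(y)=\min\{1,\ \min(\hat r+\epsilon'+|y-x|)\},\qquad r_k^-(y)=\max\{0,\ \max(\hat r-\epsilon'-|y-x|)\}.$$
Let $U^\pm(\mathbf p)=\sum_kp_kr_k^\pm(p_k)$. A *survivor* is a point $\mathbf p\in\mathcal P'$ with $U^+(\mathbf p)\ge\max_{\mathcal P'}U^-$.

Map $\mathcal P'$ into the cube $[-L,L)^{K-1}$ by $u(\mathbf p)=(\ln(p_k/p_K))_{k<K}$. The *dyadic order* of a list of points is the order in which a depth-first traversal of the dyadic subcubes meets their images.

> **Algorithm 2: Touring Elimination.** The inputs are powers of two with $1/T\le\epsilon\le d\le1$. Play any point of $\mathcal P'$ in round 1. For phases $i=1,\dots,\log_2(1/\epsilon)$, with $\epsilon_i=2^{-i}$ and $d_i=\max\{d,\epsilon_i\}$:
> 1. Split $[0,1)$ into blocks of length $d_i$. For each arm $k$ and block $B$, choose a survivor $\mathbf q$ with $q_k\in B$, if there is one. Call it the *anchor* of $(k,B)$.
> 2. Process the anchors in dyadic order. For the anchor $\mathbf q$ of $(k,B)$, let $\mathbf q^x$ have $k$-th coordinate $x$ and other coordinates $q_l(1-x)/(1-q_k)$.
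>    - Steer to $\mathbf q$.
>    - For each odd multiple $x\in B$ of $\epsilon_i/2$, in increasing order, steer to $\mathbf q^x$ and measure arm $k$ at accuracy $\epsilon_i$.
>    - Steer back to $\mathbf q$.
> 3. Update the survivors.
>
> Finally, steer to a survivor and stay there. If no survivor exists at some point, play arbitrarily.

**Theorem 5.2.** *For $\gamma<1$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\lesssim\epsilon T+L^2Kd\,\epsilon^{-3}+L^4K\tau d^{-\beta}.$$
*For suitable $\epsilon$ and $d$, this is $O\big(L^4(K^{1/3}T^{2/3}+K\tau+G)\big)$.*

A move of length $\delta$ between near-optimal anchors takes about $\tau\delta$ rounds and loses about $\delta$ in each. The cost of a tour is therefore governed by its *squared* edge lengths. For $n$ points in dimension $K-1$, these sum to $\tilde O(n^\beta)$, which is why a new regime appears at $K=4$. The block length $d$ trades the number of anchors against the loss from measuring away from an anchor.

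### 5.2 Sweep-then-Commit

While $t\ll\tau$, moving the state close to a new vertex of the simplex multiplies the elapsed time. The next algorithm approaches each vertex $\mathbf e_k$ only once.

> **Algorithm 3: Sweep-then-Commit.** Let $M=\lfloor T^{1/(K+3)}/2\rfloor$. If $M=0$, play arbitrarily. Otherwise let $x_j=(j-\frac12)/M$ for $j\in[M]$, and play $\mathbf e_1$ in round 1.
> 1. For $k=2,\dots,K$, let $\mathbf q$ be the state at the start of leg $k$. For $j=1,\dots,M$, steer to $(1-x_j)\mathbf q+x_j\mathbf e_k$ and measure arm $k$ at accuracy $1/M$. In leg $2$, also measure arm 1 at each of these points.
> 2. Let $\hat r_k$ interpolate the measurements of arm $k$ linearly, with constant extension at the ends.
> 3. Compute a sequence $\hat{\mathbf p}(1),\dots,\hat{\mathbf p}(T)$ that is optimal for $\hat r$ from round 1. Play $\hat{\mathbf p}(t)$ in each remaining round $t$.

**Theorem 5.3.** *For every $\gamma\in[0,1]$, Algorithm 3 satisfies $\mathrm{DReg}(T)\lesssim L^4T^{(K+2)/(K+3)}$. If step 3 uses the best fixed action in $\mathcal P'$ for $\hat r$, the same bound holds for $\mathrm{Reg}(T)$.*

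### 5.3 Extension to General Impact Functions

Steering uses the exact dynamics. The improvement in $K$ does not need them, and holds under a convergence condition of the kind used in [1].

**Proposition 5.4.** *Let the impact function be unknown. Suppose $|f_k(t)-\varphi(p_k)|\le\gamma^s$ for all $k$ whenever $\mathbf p$ was played in rounds $t-s+1,\dots,t$. Here $\gamma<1$ is known, and $\varphi:[0,1]\to[0,1]$ is 1-Lipschitz. Then some algorithm has regret $O\big(L^2(K^{1/3}T^{2/3}+\sqrt{K\tau T})\big)$ against the best fixed action.*

The results of this section are proved in Appendices A and C.

## 6 Matching Lower Bounds

**Theorem 6.1.** *There is an absolute constant $C_1$ such that, for all $T\ge K\ge2$ and $\gamma\in[0,1]$:*

*(a) $\mathrm{Reg}^*\ge K^{1/3}T^{2/3}/80$.*

*(b) $\mathrm{Reg}^*\gtrsim L^{-5}\min\{K\tau,\ T^{(K+2)/(K+3)}\}$.*

*(c) If $\gamma<1$ and $G\ge C_1L^5K(H^{2/3}+\tau)$, then $\mathrm{Reg}^*\gtrsim L^{-5}G$.*

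Part (a) hides one bump among all the arms. Part (b) forces the learner to search near every vertex and then pay to leave the last one. Part (c) builds a subset-sum structure from some of the arms. They can absorb, without loss, whatever share the arm under test leaves over, but slightly different shares require distant configurations. The proofs are in Appendix D.

**Remark 6.2.** Theorem 4.1 contradicts the bound $\Omega(KT^{2/3})$ stated in [1, Theorem 6.1]. The proof there analyses a surrogate problem whose payoff is the unweighted sum $\sum_kr_k(p_k)$, with optimum $K(\frac12+\epsilon)$. The payoff in the model is the weighted sum $\sum_kp_kr_k(p_k)\le1$, so the factor $K$ does not transfer. The exponent of $T$ is correct for fixed $\gamma$.

**Proof of Theorem 3.1.** If $\tau\le H^{1/3}$, Theorems 4.1 and 6.1(a) give $\Theta(K^{1/3}T^{2/3})$. Otherwise $T/\tau\le K^{1/3}T^{2/3}$, so Lemma 3.2 extends the tuned bound of Theorem 5.2 to $\mathrm{DReg}$. Taking the smaller of this bound and that of Theorem 5.3 gives the upper bound.

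For the lower bound, if the condition in Theorem 6.1(c) holds, then $\mathcal R\lesssim G$ and (c) suffices. If it fails, then
$$\mathcal R\lesssim L^5\big(K^{1/3}T^{2/3}+\min\{K\tau,T^{(K+2)/(K+3)}\}\big),$$
and (a) and (b) suffice.

For the running time, use Algorithm 2 or the fixed-action version of Algorithm 3. Their only optimization task is to maximize a separable function over $\mathcal P'$, possibly with one coordinate restricted. The knapsack dynamic program does this in $O(KQ^2)$ operations. ∎

## 7 Conclusion and Future Work

We have determined how the regret under delayed impacts depends on the number of arms, the horizon and the memory. The rate is the same for fixed and dynamic benchmarks. Three questions remain. We have not optimized the logarithmic factors for $\tau>H^{1/3}$. We do not claim efficient implementations of the dynamic planning steps in Algorithms 1 and 3. Finally, we do not know the optimal rates for long memory when $\gamma$ is unknown.

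## References

[1] W. Tang, C.-J. Ho, Y. Liu. Bandit learning with delayed impact of actions. NeurIPS, 2021. arXiv:2002.10316.

[2] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. NeurIPS, 2004.

[3] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[4] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.

[5] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. arXiv:2208.14837.

[6] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

[7] R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. Theoretical Computer Science, 2010.

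[8] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[9] J. Liu, H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659.

[10] G. Clerici, P. Laforgue, N. Cesa-Bianchi. Linear bandits with memory. TMLR, 2024.

[11] H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, M. Oh. Generalized linear bandits with memory. arXiv:2608.15848.

[12] D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.

[13] K. Khosravi, R. Paes Leme, C. Podimata, A. Tsorvantzis. Preferences evolve and so should your bandits: Bandits with evolving states for online platforms. arXiv:2307.11655.

[14] T. Koren, R. Livni, Y. Mansour. Bandits with movement costs and adaptive pricing. COLT, 2017.

[15] Q. Chen, R. Al Kontar. The traveling bandit: A framework for Bayesian optimization with movement costs. arXiv:2410.14533.

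[16] L. Platzman, J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. JACM, 1989.

[17] M. Beckmann, C. McGuire, C. Winsten. *Studies in the Economics of Transportation.* Yale University Press, 1956.

## A Preliminaries

The sequence $W_t$ is nondecreasing. For $\gamma<1$ we have $W_t=\tau(1-\gamma^t)\ge\tau(1-e^{-t/\tau})$, and for $\gamma=1$ we have $W_t=t$. Hence
$$\tfrac12\min\{t,\tau\}\le W_t\le\min\{t,\tau\}.\tag{1}$$
For $t\ge2$, the definition of the state gives
$$\mathbf f(t)-\mathbf f(t-1)=\big(\mathbf p(t)-\mathbf f(t-1)\big)/W_t.\tag{2}$$
For $t<t'$,
$$\mathbf f(t')=\lambda\,\mathbf f(t)+(1-\lambda)\,\bar{\mathbf p},\qquad\lambda=\lambda(t,t')=\frac{\gamma^{t'-t}W_t}{W_{t'}}\le\min\Big\{\gamma^{t'-t},\frac t{t'}\Big\}.\tag{3}$$
Here $\bar{\mathbf p}$ is a fixed weighted average of $\mathbf p(t+1),\dots,\mathbf p(t')$. The bound $t/t'$ holds because the first $t$ rounds carry the smallest weights.

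**Proof of Lemma 3.2.** Let $\Phi_t=\sum_k\int_0^{f_k(t)}r_k(x)\,dx\in[0,1]$ and $\mathbf v=\mathbf f(t)-\mathbf f(t-1)$. By (2), $\mathbf p(t)=\mathbf f(t)+(W_t-1)\mathbf v$, so
$$U_t-U(\mathbf f(t))=(W_t-1)\sum_kv_kr_k(f_k(t)).$$
The left side is zero for $t=1$. By the Lipschitz property, the last sum differs from $\Phi_t-\Phi_{t-1}$ by at most $\frac12\|\mathbf v\|_2^2\le W_t^{-2}$. Summation by parts gives
$$\Big|\sum_{t=2}^T(W_t-1)(\Phi_t-\Phi_{t-1})\Big|=\Big|\sum_{t=1}^{T-1}(W_{t+1}-W_t)(\Phi_T-\Phi_t)\Big|\le\tau.$$
The remaining error vanishes in rounds with $\mathbf v=0$. In any other round it is at most $1/W_t\le2/t+2/\tau$. These errors sum to at most $L+2n/\tau$. ∎

**Proof of Lemma 5.1.** If $\mathbf q=\mathbf f(t)$, there is nothing to do. Otherwise $\rho>1$. Let $t'$ be the first round with $\lambda=\lambda(t,t')\le1/\rho$. By (3) and $\gamma\le e^{-1/\tau}$, it obeys the stated bound. Play $(\mathbf q-\lambda\mathbf f(t))/(1-\lambda)\in\mathcal P$ in rounds $t+1,\dots,t'$. By (3), $\mathbf f(t')=\mathbf q$. The intermediate states lie on the segment because $\lambda(t,\cdot)$ is nonincreasing. ∎

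**Concentration.** Fix an arm $k$. Let $\xi_s\in\{0,1\}$ be determined by the history before round $s$ and by $\mathbf p(s)$. Put
$$X_t=\sum_{s\le t}\xi_s\big(Z_k(s)-p_k(s)r_k(f_k(s))\big),\qquad N_t=\sum_{s\le t}\xi_sp_k(s).$$
The increments of $X$ are conditionally centered, bounded by 1, and have conditional variance at most $\xi_sp_k(s)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\exp(aX_t-a^2N_t)\ \text{ is a supermartingale for every }|a|\le1.\tag{4}$$
Apply (4) with $a=\pm\epsilon/4$ to a measurement at accuracy $\epsilon$. It shows that $|\hat r-r_k(x)|\le\epsilon/2$ except with conditional probability $2e^{-L}$.

At most $T$ measurements are made, so failures add at most $2T^2e^{-L}\le1$ to the expected regret. Appendix C therefore assumes that no measurement fails.

## B Proof of Theorem 4.1

Let $\epsilon=2^{-J}\in[H^{-1/3},2H^{-1/3})$. Let $\mathbf p^*(t)$ and $\mathbf f^*(t)$ be the actions and states of a deterministic sequence attaining $V^*$. Write $g^t$ for the functions in force in round $t$.

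For a cell $c=(k,I)$ of level $j$, use (4) with $\xi_s=\mathbb 1\{f_k(s)\in I\}$. Let $\zeta_c=|X_t|/N_t$ at the round when $c$ matures, and $\zeta_c=0$ if it never does. A mature cell satisfies
$$|\mu_c-r_k(x)|\le\zeta_c+2^{-j}+\operatorname{dist}(x,I)\quad\text{for all }x.\tag{5}$$
At maturity $4^j\le N_t\le2\cdot4^j$. Optional stopping with $a=\pm2^{-j}$ gives $\Pr(\zeta_c>z)\le2e^{2-2^jz}$. Integrating,
$$\mathbb E(\zeta_c-z)_+\le15\cdot2^{-j}e^{-2^jz}\qquad(z\ge0).\tag{6}$$

**Step 1: Bounding the cost of replanning.** Suppose the same actions are played from two different states. By (3) and the 2-Lipschitz property, their total $g$-rewards differ by at most $2\tau$.

Let a plan be followed in rounds $t_1,\dots,t_2$. It is at least as good as the sequence that uses $\mathbf p^*$ in those rounds and the plan's own actions afterwards. Apply the preceding observation once to the rounds after $t_2$, and once to rounds $t_1,\dots,t_2$. This gives
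$$\sum_{t=t_1}^{t_2}\sum_kp_k(t)g_k^t(f_k(t))\ge\sum_{t=t_1}^{t_2}\sum_kp_k^*(t)g_k^t(f_k^*(t))-4\tau.$$
The cells of one level have total weight $T$, so at most $\min\{K2^j,T4^{-j}\}$ cells of level $j$ mature. The number of plans is thus at most $1+2K/\epsilon+\epsilon^2T\lesssim KH^{1/3}$.

**Step 2: Bounding underestimation on the optimal trajectory.** By (5), for all $t$, $k$ and $x$,
$$r_k(x)-g_k^t(x)\le\sum_{j\ge0}\ \sum_{c=(k,I)\text{ of level }j}\big(\zeta_c-(J-j)_+2^{-j}-\operatorname{dist}(x,I)\big)_+.$$
At each level, $\sum_Ie^{-2^j\operatorname{dist}(x,I)}\le5$. For fixed $x$, (6) therefore bounds the expectation of the right side by
$$75\sum_{j\ge0}2^{-j}e^{-(J-j)_+}\lesssim\epsilon.$$
Take $x=f_k^*(t)$ and sum with weights $p_k^*(t)$. The expected total underestimation is $O(\epsilon T)$.

**Step 3: Bounding overestimation on the learner's trajectory.** Rounds that start with the level-0 cell of arm $k$ immature give that arm total weight at most 2.

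For any other pair $(t,k)$, let $j+1$ be the least level at which the cell of arm $k$ containing $f_k(t)$ is immature at the start of round $t$. Charge the weight $p_k(t)$ to the parent $c$ of that cell. The parent is mature and has level $j$, so (5) gives
$$g_k^t(f_k(t))-r_k(f_k(t))\le\zeta_c+2b_j.$$
Each of the two children of $c$ gains weight at most $4^{j+1}+1$ up to its maturity. So $c$ is charged at most $10\cdot4^j$, and the expected total overestimation is at most
$$2K+3\epsilon T+\sum_{j\ge0}\ \sum_{c\text{ of level }j}10\cdot4^j\,\mathbb E(\zeta_c+2b_j-3\epsilon)_+.$$
Level $j$ has $K2^j$ cells. By (6), a level $j<J$ contributes $O(K4^j(J-j+1))$. For $j\ge J$ we have $2b_j\le2\epsilon$, and the level contributes $O(K4^j\exp(-2^{j-J}))$. The total is $O(\epsilon T+K/\epsilon^2)$.

**Wrapping up.** Adding the three steps gives
$$\mathrm{DReg}(T)\lesssim\epsilon T+K/\epsilon^2+\tau KH^{1/3}\lesssim KH^{2/3}+\tau KH^{1/3}.\qquad∎$$

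## C Proofs for History-Dependent Bandits

### C.1 Proof of Theorem 5.2

Let $\Delta(\mathbf p)=U^*-U(\mathbf p)\in[0,1]$, and note that $|U(\mathbf p)-U(\mathbf q)|\le2\|\mathbf p-\mathbf q\|_1$. We first bound $\sum_t\Delta(\mathbf f(t))$. Reaching round $T$ in the middle of a phase only shortens this sum.

For points with positive coordinates, we use Hilbert's projective metric
$$\delta(\mathbf p,\mathbf q)=\max_k\ln(p_k/q_k)-\min_k\ln(p_k/q_k).$$
With $\rho=\max_kp_k/q_k$, we have $\ln\rho\le\delta$ and $\|\mathbf p-\mathbf q\|_1\le2(1-1/\rho)\le2\delta$. By Lemma 5.1, steering from $\mathbf p$ to $\mathbf q$ takes at most $\tau\delta+1$ rounds. On $\mathcal P'$ we also have $\delta\le2\|u(\mathbf p)-u(\mathbf q)\|_\infty$ and $\delta\le2\ln Q\le L$.

**Step 1: Survivors are near-optimal.** Given $\mathbf p\in\mathcal P$, give coordinate $k$ the mass $(1+\lfloor(Q-K)p_k\rfloor)/Q$, and add the remainder to any one coordinate. The result lies in $\mathcal P'$ and dominates $(1-1/T)\mathbf p$, so it is within $2/T$ of $\mathbf p$ in $\ell_1$. Hence the best point $\mathbf p'$ of $\mathcal P'$ has $\Delta(\mathbf p')\le4/T$.

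Since $U^-\le U\le U^+$, the point $\mathbf p'$ always survives. The set of survivors only shrinks. If $\mathbf p$ survives phase $i$, then each $p_k$ lies within $\epsilon_i/2$ of a point where arm $k$ was measured in that phase. So $U^+(\mathbf p)-U^-(\mathbf p)\le3\epsilon_i$, and
$$U(\mathbf p)\ge U^+(\mathbf p)-3\epsilon_i\ge U^-(\mathbf p')-3\epsilon_i\ge U(\mathbf p')-6\epsilon_i.$$
Thus the anchors of phase $i$ have $\Delta\le16\epsilon_i$, which is trivial for $i=1$. The final survivor has $\Delta\le10\epsilon$.

**Step 2: Bounding the cost inside blocks.** We have $\|\mathbf q^x-\mathbf q\|_1\le2d_i$, so $\Delta(\mathbf q^x)\le20d_i$. The sum of $1/x$ over the odd multiples of $\epsilon_i/2$ in $[0,1]$ is $O(L/\epsilon_i)$. The measurements of phase $i$ therefore take $O(KL^2/\epsilon_i^3)$ rounds and cost $O(KL^2d_i/\epsilon_i^3)$.

Next,
$$\delta(\mathbf q^x,\mathbf q^y)=\Big|\ln\frac x{1-x}-\ln\frac y{1-y}\Big|,$$
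and the anchor itself is $\mathbf q^{q_k}$. All values of $x$ involved lie in $[1/Q,1-1/Q]$, and each block is traversed at most twice. So the moves inside the blocks of one arm have total length at most $4\ln Q\le L$. Over all arms they take $O(K\tau L+K/\epsilon_i)$ rounds.

**Step 3: Bounding the cost between anchors.** A phase has at most $n=K/d$ anchors. Consider consecutive anchors that first fall in different subcubes at depth $j\ge1$. Their distance is at most $8L2^{-j}$. The anchors of any subcube are contiguous in the order, so the number of such pairs is at most
$$\min\{n,2^{j(K-1)}\}\le n^\beta4^j.$$
For $K\ge3$, this inequality uses $(K-1)(1-\beta)=2$. For $K=2$ it is immediate. Summing over $j\le\log_2n$ with this bound, and over larger $j$ with the bound $n$, gives
$$\sum\delta^2\lesssim L^3n^\beta\le L^3Kd^{-\beta}.$$

During a move of length $\delta$, the state stays within $2\delta$ of an anchor in $\ell_1$, so $\Delta\le16\epsilon_i+4\delta$. The move costs at most
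$$1+\tau\delta(16\epsilon_i+4\delta)\lesssim1+\tau\epsilon_i^2+\tau\delta^2.$$
There are at most $K/\epsilon_i$ such moves, with total cost $O(K/\epsilon_i+L^3K\tau d^{-\beta})$. The move to the first anchor of a phase costs at most $\tau L+1$, as does the final move.

**Wrapping up.** There are at most $L$ phases, and $\sum_id_i/\epsilon_i^3\lesssim d/\epsilon^3$. Hence
$$\sum_t\Delta(\mathbf f(t))\lesssim\epsilon T+L^2Kd\epsilon^{-3}+L^4K\tau d^{-\beta}.$$
The algorithm makes $O(K/\epsilon)$ moves of $O(\tau L)$ rounds each. Lemma 3.2 therefore adds $O(\tau+KL/\epsilon)$, which is absorbed. This proves the first claim.

For the second, let $\epsilon_0=G/T$. It satisfies
$$\epsilon_0H=\tau(\epsilon_0^4H)^{-\beta}.\tag{7}$$
Let $\epsilon$ be the point of $[H^{-1/3},H^{-1/4}]$ nearest to $\epsilon_0$, and let $d=\epsilon^4H\in[\epsilon,1]$. Rounding both up to powers of two changes only constants. The bound becomes
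$$O\Big(L^4K\big[\epsilon H+\tau(\epsilon^4H)^{-\beta}\big]\Big).$$
By (7) and monotonicity, the bracket is at most $2H^{2/3}$ if $\epsilon>\epsilon_0$, equals $2G/K$ if $\epsilon=\epsilon_0$, and is at most $2\tau$ if $\epsilon<\epsilon_0$. ∎

### C.2 Proof of Theorem 5.3

If $M=0$, then $T\le2T^{(K+2)/(K+3)}$ and the claim is trivial. Otherwise $K\le L$ and $1/M\le4T^{-1/(K+3)}$.

**Step 1: Bounding the length of the sweep.** Put $x_0=0$. The $j$-th move of a leg has $\rho\le(1-x_{j-1})/(1-x_j)$, and these ratios multiply to $2M$ over the leg. By Lemma 5.1, a move takes the round index from $t$ to at most $\rho t+1$. There are at most $KM$ moves, and the measurements take $O(KL^2M^3)$ rounds in total. The sweep therefore ends at a round
$$t_0\lesssim(2M)^{K-1}KL^2M^3\le L^3T^{(K+2)/(K+3)}.$$
If $t_0\ge T$, we are done.

**Step 2: Bounding the loss after the sweep.** Every arm is measured at every $x_j$. For arm 1, this holds because the grid is symmetric under $x\mapsto1-x$. Hence $\|\hat r_k-r_k\|_\infty\le1/M$, and $\hat{\mathbf p}$, if played from round 1, earns at least $V^*-2T/M$.

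By (3), in round $t>t_0$ the actual state differs from the state of $\hat{\mathbf p}$ by at most $t_0/t$ in each coordinate. The regret is thus at most $2T/M+t_0(1+\ln T)$. The same argument applies to the best fixed action in $\mathcal P'$, with $TU^*-4$ in place of $V^*$. ∎

### C.3 Proof of Proposition 5.4

Assume $\tau\le H$, since otherwise the bound exceeds $T$. Define $U$ using the 1-Lipschitz functions $r_k\circ\varphi$. Any fixed action earns at most $TU^*+\tau$.

Run Algorithm 2 with $d=\epsilon$, replacing each steering move by $\lceil\tau L\rceil$ plays of its target. Outside these rounds and round 1, mean rewards are within $e^{-L}\le\epsilon/2$ of their limits. By (4), the measurements of phase $i$ have error at most $\epsilon_i$, with the same failure probability as before. This is all that Step 1 of Appendix C.1 needs.

There are $O(K/\epsilon)$ moves. Together with the measurement cost in Step 2, the regret is $O(\epsilon T+KL^2/\epsilon^2+K\tau L/\epsilon)$. Take $\epsilon=\max\{H^{-1/3},\sqrt{\tau/H}\}$, rounded up to a power of two. ∎

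## D Proof of Theorem 6.1

Fix any algorithm, possibly randomized. All rewards are Bernoulli. In this appendix, a *cell* is a pair $c=(k,I)$ with $I$ an open interval, and round $t$ *visits* $c$ if $f_k(t)\in I$.

Each construction has a null instance, with law $\Pr_0$, in which $r_k=1/2$ on every cell $(k,I)$. The *alternative* $c$, with law $\Pr_c$, adds to $r_k$ the tent of slope 1 supported on $I$. The tent has height $w=|I|/2\le1/4$.

Let $S\le T$ be a stopping time, and let $Y\in[0,1]$ be determined by the history through round $S$. Then
$$|\mathbb E_cY-\mathbb E_0Y|\le w\sqrt{2\,\mathbb E_0N_S(c)},\qquad N_S(c)=\sum_{t\le S}p_k(t)\mathbb 1\{f_k(t)\in I\}.\tag{8}$$
Indeed, each observation in the cell has relative entropy at most $-\frac12\ln(1-4w^2)\le4w^2$, and all other observations have relative entropy zero. The chain rule and Pinsker's inequality give (8).

### D.1 Proof of part (a)

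Let the null instance be $r_k\equiv1/2$. Put $B=\lceil4H^{1/3}\rceil$ and $\epsilon=1/(4B)$. For each arm, split $[1/2,1]$ into $B$ cells of length $2\epsilon$.

Some cell $c$ has $\mathbb E_0N_T(c)\le H/B\le T/8$. By (8),
$$\mathbb E_cN_T(c)/T\le\tfrac18+\epsilon\sqrt{2H/B}\le\tfrac14.$$
Under the alternative $c$, we have $U^*\ge1/2+\epsilon/2$, while the learner earns at most $T/2+\epsilon\,\mathbb E_cN_T(c)$. The regret is at least $\epsilon T/4\ge KH^{2/3}/80$. ∎

### D.2 Proof of part (b) for $K\ge4L$

Start from $r_k\equiv1/2$. Suppose two different arms have states above $3/4$ in rounds $t<t'$. The second arm's state rises by more than $1/2$ in between, so (1) and (2) give $t'-t\ge\min\{t,\tau\}/4$.

Hence at most $1+\ln T/\ln(5/4)\le L$ arms first exceed $3/4$ in rounds $t\le\tau$. At most $4t_0/\tau$ more do so by round $t_0$. For $t_0=\min\{T,\lfloor K\tau/16\rfloor\}$, the total is at most $K/2$. So some arm $k$ stays at or below $3/4$ through round $t_0$ with probability at least $1/2$.

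Replace $r_k$ by $1/2+(x-3/4)_+$. The probability of that event is unchanged. Now $U^*=3/4\ge U_t$ in every round, and on the event $U_t=1/2$ for all $t\le t_0$. The regret is at least $t_0/8\gtrsim\min\{K\tau,T\}$. ∎

### D.3 Proof of part (b) for $K<4L$

By part (a), we may assume $T\ge400$. Let $M$ be the power of two in $[T^{1/(K+3)},2T^{1/(K+3)})$, and set
$$\eta=\frac1{100L^2},\qquad h=\frac\eta M,\qquad\epsilon=\frac h8,\qquad n=M^2\le\frac T8.$$
In the null instance, every arm has the reward function
$$r(x)=\tfrac12+\big(\epsilon-|x-\tfrac12|\big)_+-\big(\eta-|x-2\eta|\big)_+.$$
The action $(\frac12,\frac12,0,\dots,0)$ shows that $U^*=\frac12+\epsilon=\max r$. So every round has nonnegative regret under the null instance. For $j\in[M]$, the $j$-th cell of each arm is $(1-jh,\,1-(j-1)h)$. The tents have height $4\epsilon$.

**Step 1: The learner must test most cells.** Call a cell *tested* if it has at least $n$ visits in rounds $t\le T/2$. Suppose some cell $c$ is untested with $\Pr_0$-probability at least $6\eta$. Apply (8), stopping at the earlier of its $n$-th visit and round $\lfloor T/2\rfloor$. Since $4\epsilon\sqrt{2n}\le\eta$, the cell is untested with $\Pr_c$-probability at least $5\eta$.

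Under the alternative $c$, we have $U^*\ge\frac12+4\epsilon(1-\eta)$. Every round earns at most $\frac12+4\epsilon$, and a round that does not visit $c$ earns at most $\frac12+\epsilon$. If $c$ is untested, at least $T/3$ rounds do not visit it. The regret is then at least
$$-4\eta\epsilon T+5\eta\cdot3\epsilon\cdot T/3=\eta\epsilon T.\tag{9}$$

From now on, suppose every cell is untested with $\Pr_0$-probability below $6\eta$. Fix an arm and a power of two $i\le M$. By Markov's inequality, at least half of that arm's first $i$ cells are untested with probability at most $12\eta$. There are at most $4L^2$ such pairs. So the following event has $\Pr_0$-probability at least $1/2$:

$(\mathcal E)$ For every arm $k$ and every $i\in\{1,2,4,\dots,M\}$, more than $ni/2$ rounds $t\le T/2$ have $f_k(t)>1-ih$.

**Step 2: Testing makes the state slow.** On $\mathcal E$, let $S$ be the last round $t\le T/2$ with $\max_kf_k(t)>1-\eta$. We claim that
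$$W_S\ge W:=\tfrac18\min\{\tau,M^{K+2}\}.\tag{10}$$
If $S>\tau/2$, this follows from (1). So assume $S\le\tau/2$, which gives $\gamma^S\ge1/2$.

An *excursion* of arm $k$ is a maximal run of rounds in $[1,S]$ with $f_k>1/2$. Excursions are pairwise disjoint. Suppose one starts in round $t+1\ge2$ and contains a round $t'$ with $f_k(t')>1-ih$. By (3),
$$ih>1-f_k(t')\ge\lambda(t,t')(1-f_k(t))\ge\frac{W_t}{4W_{t'}}.$$
So $W_{t'}\ge(M/i)W_t$.

For each arm, take its last excursion that exceeds $1-h$. Relabel the arms so that the earliest of these $K$ excursions belongs to arm 1, and let it end in round $t_1$. By $\mathcal E$, $t_1>n/2$. By (1), $W_{t_1}\ge t_1/2$. Each of the other $K-1$ excursions comes later and multiplies $W_t$ by at least $M$. If $t_1\ge nM/2$, this proves (10).

Otherwise, let $i$ be the least power of two with $ni/2>t_1$. Then $2\le i\le M$ and $t_1\ge ni/4$. By $\mathcal E$, arm 1 exceeds $1-ih$ in some round after $t_1$, necessarily in a further excursion. Hence
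$$W_S\ge\frac{ni}8\cdot\frac Mi\cdot M^{K-1}=\frac{M^{K+2}}8.$$

**Step 3: Staying and leaving are both costly.** On $\mathcal E$, let $k$ be the arm with $f_k(S)>1-\eta$. Suppose every other arm stays at or below $3\eta$ after round $S$. Then $f_k\ge1-3K\eta\ge3/4$, so every later round earns at most $1/2$. The regret under the null instance is at least $\epsilon T/2$.

Otherwise, the state of some arm $l$ rises from below $\eta$ to above $3\eta$. By (2) and (10), it rises by at most $p_l(t)/W$ in each round $t>S$. So the rounds with $f_l(t)\in[1.5\eta,2.5\eta]$ carry total weight $\sum p_l(t)\ge\eta W-1$. Each unit of this weight loses at least $\eta/2$.

**Wrapping up.** Either (9) holds for some alternative, or the regret under the null instance is at least $\frac14\min\{\epsilon T,\ \eta(\eta W-1)\}$. Since $\epsilon T\gtrsim\eta T^{(K+2)/(K+3)}$ and $M^{K+2}\ge T^{(K+2)/(K+3)}$,
$$\mathrm{Reg}^*+1\gtrsim L^{-4}\min\{\tau,\ T^{(K+2)/(K+3)}\}.$$
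Part (a) absorbs the additive 1, and $K<4L$ gives the claim. ∎

### D.4 Proof of part (c)

Put
$$\Gamma=C_1L^5,\qquad\epsilon_0=G/T,\qquad d=\epsilon_0^4H,\qquad\epsilon=c_1\epsilon_0/L^5.$$
We first choose the absolute constant $c_1$ small, and then $C_1$ large in terms of $c_1$.

The hypothesis gives $\epsilon_0\ge\Gamma H^{-1/3}$. With (7), it also gives $d^{-\beta}\ge\Gamma$. Hence $\beta>0$, so $K\ge4$, and
$$H^{-1/3}\le\epsilon\le\epsilon_0,\qquad\Gamma^3\epsilon_0\le d\le1/\Gamma,\qquad\tau=\epsilon_0Hd^\beta\ge\epsilon_0^2H\ge H^{1/3}.\tag{11}$$

**Step 1: Constructing the instances.** Let $m=\min\{K-1,L\}$. Arms $1,\dots,m$ are *digit arms*. The other $K-m\ge K/(2L)$ arms are *target arms*. Set
$$b=\lceil d^{-1/m}\rceil\ge2,\qquad a=\frac1{6m},\qquad s=\frac1{12mb}.$$
If $m=K-1$, then $2/m=1-\beta$. If $m=L$, then $b=2$, because $d\ge1/T$. In both cases $s^2\gtrsim d^{1-\beta}/L^2$. By (11), for large $C_1$,
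$$\tau s^2\gtrsim\epsilon_0Hd/L^2,\qquad\tau s\ge8,\qquad d<s/8.\tag{12}$$

Let $s_1=s$, and let $s_i=s(1+b^{1-i})$ for $2\le i\le m$. Define
$$A_i=\bigcup_{j\ge0}[a+js_i,\ a+js_i+d]\ \text{ for digit arms},\qquad A_k=[2/3,1]\ \text{ for target arms}.$$
The null instance is $r_k(x)=\frac12(1-\operatorname{dist}(x,A_k))$ for every arm $k$. Its utility is $\frac12-\ell(\mathbf f)$, where
$$\ell(\mathbf f)=\tfrac12\sum_kf_k\operatorname{dist}(f_k,A_k).$$
Let $D(\mathbf f)=\sum_k\operatorname{dist}(f_k,A_k\cup\{0\})$. Every $A_k$ lies in $[a,\infty)$, so the larger of $f_k$ and $\operatorname{dist}(f_k,A_k)$ is at least $a/2$. The smaller is $\operatorname{dist}(f_k,A_k\cup\{0\})$. Therefore
$$D(\mathbf f)\le24L\,\ell(\mathbf f).\tag{13}$$

For each target arm, place $\lfloor1/(24\epsilon)\rfloor$ disjoint cells of length $2\epsilon$ in $[2/3,3/4]$. The total number of cells is $M\gtrsim K/(L\epsilon)$.

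**Step 2: Every bump can be exploited.** Given $x\in[2/3,3/4]$, let $z=(1-x-ma)/s\in[mb,2mb]$. Expand its fractional part in base $b$:
$$z-\lfloor z\rfloor=\sum_{i=2}^mj_ib^{1-i}+v,\qquad j_i\in\{0,\dots,b-1\},\quad0\le v<b^{1-m}.$$
Let $j_1=\lfloor z\rfloor-\sum_{i\ge2}j_i\ge0$. Put $p_1=a+j_1s+sv$, and $p_i=a+j_is_i$ for $2\le i\le m$. Since $sv\le b^{-m}\le d$, each $p_i$ lies in $A_i$. Their sum is $ma+sz=1-x$.

Give the remaining mass $x$ to one target arm. This action has $\ell=0$. Taking $x$ to be the center of a cell shows that every alternative has $U^*\ge\frac12+\frac23\epsilon$.

**Step 3: A cheap trajectory tests few cells.** Let $n=\lfloor1/(32\epsilon^2)\rfloor$. By (11), $n\gtrsim\epsilon^{-2}$ and $n\le T/32$.

*Claim.* If $\sum_{t\le S}\ell(\mathbf f(t))\le\epsilon T$, then at most $M/4$ cells have $n$ or more visits by round $S$.

Call a round $t\le S$ *good* if $t\ge\tau$ and $D(\mathbf f(t))\le d$. By (13), at most $\tau+24L\epsilon T/d$ rounds are not good. A round visits at most one cell. So the number of cells with at least $n$ visits, none of them good, is $O(\epsilon^2(\tau+L\epsilon T/d))$.

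The connected components of $A_k\cup\{0\}$ are separated by gaps of length at least $s/2$. In a good round, each $f_k$ is therefore within $d$ of exactly one component. Call the list of these $K$ components the *label* of the round.

Suppose two good rounds have the same label and both visit cells. The cells belong to the same target arm, and every other target arm has component $\{0\}$. The components of digit arms have length at most $d$, and the coordinates sum to 1. So the two states of the visited arm differ by at most $(m+2)d$. The good rounds with one label thus visit $O(Ld/\epsilon)$ cells.

Now suppose two successive good rounds have different labels. Between them, some coordinate crosses the central interval of length $s/4$ of a gap. On this interval $D\ge s/8$. By (1) and (2), the coordinate moves by at most $2/\tau$ per round, so it spends at least $\lfloor\tau s/8\rfloor\ge\tau s/16$ rounds there. Each change of label therefore adds at least $\tau s^2/128$ to $\sum_tD(\mathbf f(t))$. By (13), the number of labels that occur is $O(1+L\epsilon T/(\tau s^2))$.

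The fraction of cells with at least $n$ visits is thus at most a constant times
$$\frac{L\epsilon}K\Big[\epsilon^2\tau+\frac{L\epsilon^3T}d+\frac{Ld}\epsilon+\frac{L^2dT}{\tau s^2}\Big]\lesssim L\Big(\frac\epsilon{\epsilon_0}\Big)^3+L^2\Big(\frac\epsilon{\epsilon_0}\Big)^4+L^2d+L^5\frac\epsilon{\epsilon_0}\lesssim c_1+\frac1{C_1}.$$
Here we used $\epsilon_0^3\tau\le\epsilon_0^4H=d\le1$ and (12). The choice of constants proves the claim.

**Step 4: Changing the measure.** Let $E_c$ be the event that $c$ receives its $n$-th visit in some round $S$, and that $\sum_{t\le S}\ell(\mathbf f(t))\le\epsilon T$. Applying the claim to the longest prefix of rounds with this bound on the loss gives $\sum_c\Pr_0(E_c)\le M/4$. So some cell $c$ has $\Pr_0(E_c)\le1/4$. By (8), stopped at the earlier of the $n$-th visit and round $T$,
$$\Pr\nolimits_c(E_c)\le\tfrac14+\epsilon\sqrt{2n}\le\tfrac12.$$

**Wrapping up.** Let $n_c$ be the total number of visits to $c$. Under the alternative $c$, Step 2 gives
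$$\sum_t\big(U^*-U(\mathbf f(t))\big)\ge\tfrac23\epsilon T-\Big(\epsilon n_c-\sum_t\ell(\mathbf f(t))\Big).$$
The term in parentheses is always at most $\epsilon T$. Outside $E_c$ it is at most $\epsilon n$, because then either $n_c<n$ or $\sum_t\ell(\mathbf f(t))>\epsilon T$. The expectation of the left side is therefore at least
$$\Big(\frac23-\frac12-\frac1{32}\Big)\epsilon T\ge\frac{\epsilon T}8.$$
By Lemma 3.2, the regret differs from this expectation by at most $\tau+2T/\tau+L$. By (11) and the hypothesis,
$$\tau+2T/\tau+L\lesssim\tau+KH^{2/3}\le G/\Gamma=\epsilon T/(c_1C_1).$$
For large $C_1$, the regret is at least $\epsilon T/16\gtrsim L^{-5}G$. ∎
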